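\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\qedsymbol}{$\blacksquare$}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\LN}{L^{(N)}}

\begin{document}

\title{Exact State Exponents for a Prefix-Closed Language\\
of Quantum Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
In his theory of quantum discrete event systems (QDES), Qiu introduced a
prefix-closed language $\LN$ to compare the sizes of quantum and classical
models. He recognized it by a one-way quantum finite automaton together with
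classical states (1QFAC) of total dimension $\Theta(N^2)$, and by a
probabilistic finite automaton (PFA) with $O(N^3)$ states. The minimal size of
a PFA was left open. We determine it up to polylogarithmic factors, for every
fixed gap $0<\gamma<1$ between the accepting probabilities of members and
non-members. It is $\Theta(N)$ for $\gamma<1/2$ and
$\widetilde\Theta(N^{3-1/\gamma})$ for $\gamma\ge 1/2$. Hence, with two-sided
error, an optimal PFA is polynomially smaller than the total dimension of any
1QFAC for $\LN$. We also determine the exponent for measure-many one-way
quantum finite automata (MM-1QFA) whose cut-point may be chosen freely. For
every $\gamma>1/2$ it is strictly below the exponent of PFA with the same gap.
At $\gamma=2/3$, the optimal sizes of MM-1QFA, PFA and 1QFAC are
$\widetilde\Theta(N)$, $\widetilde\Theta(N^{3/2})$ and $\Theta(N^2)$.

\section{Introduction}

In supervisory control \cite{RW87}, a plant and its specification are described
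by automata, and the feasible strings of events form a prefix-closed language.
Qiu \cite{Qiu21} proposed to describe them by 1QFAC \cite{QLMS15}, and called
the resulting systems QDES. One of his main motivations was that a quantum model
may need fewer states than a probabilistic one.

Two families of languages are offered in \cite{Qiu21} as evidence. The first
separates 1QFAC from PFA at cut-point $0$. The second, denoted by $\LN$, is the
example with bounded error. Apart from a neutral letter, it consists of all
binary words shorter than $2N$ and the words $x\bar x$ of length $2N$, where
$\bar x$ is the bitwise complement of $x$. Qiu recognized $\LN$ by a 1QFAC with
$2N+2$ classical states and $\Theta(N)$ quantum basis states, and by a PFA with
$O(N^3)$ states. He left open how many states a PFA needs.

Some bounds follow from earlier work. A deterministic automaton for $\LN$ has at
least $2^N$ states \cite{Qiu21}, so Rabin's theorem \cite{Rabin63} gives the
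lower bound $\Omega(N)$ for PFA. Standard hashing, run together with a counter,
gives the upper bound $O(N^2)$. We know of no better bounds in the literature.
Results of Xiao and Qiu \cite{XQ21} imply that the 1QFAC above is optimal up to
a constant factor. For other languages, quantum automata can be exponentially
smaller than PFA \cite{AF98,XQ21}, and it is known that the size of an MM-1QFA
can depend strongly on the permitted error \cite{AF98}. The recent simulation
bounds of Chen and Wu \cite{CW26} concern cut-points that need not be isolated.

In this paper we answer Qiu's question up to polylogarithmic factors, and we do
the same for MM-1QFA \cite{KW97}. In each model the optimal size is
$\widetilde\Theta(N^{\alpha})$, where $\alpha$ is a function of the gap $\gamma$
and the cut-point is free. Some values of $\alpha$ are shown below; the size of
a 1QFAC is its total dimension.
\begin{center}
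\begin{tabular}{l|ccccc}
gap $\gamma$ & $\le 1/2$ & $3/5$ & $2/3$ & $4/5$ & $9/10$\\ \hline
MM-1QFA & $1$ & $1$ & $1$ & $\approx1.590$ & $\approx1.845$\\
PFA & $1$ & $4/3$ & $3/2$ & $7/4$ & $17/9$\\
1QFAC & $2$ & $2$ & $2$ & $2$ & $2$
\end{tabular}
\end{center}
So the comparison suggested by the bounds $O(N^2)$ and $O(N^3)$ is reversed. At
each fixed gap above $1/2$ there is still a polynomial quantum advantage on
$\LN$, but it belongs to MM-1QFA, a model that is set aside in \cite{Qiu21}.

The exponents arise as follows. An automaton for $\LN$ must compare the two
halves of the input, and it must compare the length with $2N$. Each task alone
takes $O(N)$ states. To compare the halves with gap $\gamma$, the automaton must
devote a certain probability $p$ to a fingerprint. To compare the length with
gap $\gamma$, the fingerprint must then itself compare lengths with gap
$\beta=1-(1-\gamma)/p$. When $\beta>0$, this multiplies its size by $N^{\beta}$,
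up to polylogarithmic factors. For PFA we have $p=\gamma$, while interference
allows MM-1QFA to use a smaller $p$.

Section \ref{sec:def} collects the definitions and the known facts that we use.
Section \ref{sec:main} states the two main theorems and proves the lower and
upper bounds. Section \ref{sec:qdes} draws the consequences for QDES, and
Section \ref{sec:end} lists what remains open.

\section{Probabilistic and Quantum Finite Automata}\label{sec:def}

\subsection{Some notation and two facts}

A \emph{density matrix} is a positive semidefinite matrix of trace $1$. An
\emph{effect} is a Hermitian matrix $E$ with $0\le E\le I$. We write
$\|\cdot\|$ for the Euclidean norm and the operator norm. Asymptotic notation
refers to $N\to\infty$. Its constants may depend on the gap, and on the
cut-point when one is prescribed. A tilde hides powers of $\log N$.

The first fact is the usual volume bound.

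\begin{fact}\label{f:pack}
In the unit ball of an $m$-dimensional real normed space, a set with pairwise
distances at least $\delta$ has at most $(1+2/\delta)^m$ points. Hence, for
$\delta\le1$, the ball is a union of at most $(5/\delta)^m$ sets of diameter at
most $\delta$.
\end{fact}

The second is Stahl's theorem, formerly the BMV conjecture.

\begin{fact}[{\cite[Theorems 1 and 2]{Stahl13}}]\label{f:stahl}
Let $A$ and $B$ be Hermitian matrices of the same order, with $\|B\|\le1$. There
is a finite nonnegative measure $\mu$ on $[-1,1]$ such that
$\Tr e^{A+zB}=\int e^{zs}\,d\mu(s)$ for all $z\in\mathbb C$.
\end{fact}

Stahl states this for $B\ge0$ and $z\le0$, with $\mu$ supported between the
extreme eigenvalues of $B$. The form above follows by applying it to $B+I$ and
continuing analytically. For PFA we need only diagonal $A$ and $B$, where the
fact is obvious.

\subsection{Definitions of the automata}

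A PFA has an initial distribution $\pi$, a stochastic matrix $M(\sigma)$ for
each letter $\sigma\in\Sigma$, and a $0$-$1$ column vector $\eta$ marking the
accepting states. It accepts $w$ with probability $f(w)=\pi M(w)\eta$, where
$M(w)$ is the product of the matrices of the letters of $w$.

An MM-1QFA with $n$ states acts on $\mathbb C^n={\cal H}_{\rm non}\oplus
{\cal H}_{\rm acc}\oplus{\cal H}_{\rm rej}$. It starts in a unit vector of
${\cal H}_{\rm non}$ and reads $w$ followed by an end-marker $\$$. On each
symbol $\sigma$ it applies a unitary $U(\sigma)$ and measures which of the three
subspaces it is in. It then continues, accepts or rejects accordingly. We write
$f(w)$ for the total probability of accepting.

A 1QFAC consists of a deterministic automaton with $k$ states and a register
$\mathbb C^n$. The classical state and the current letter select a unitary on
the register, and the last classical state selects the final measurement. Its
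memory has \emph{total dimension} $kn$. This is the quantity that corresponds to
the number of states of a PFA; the PFA in \cite{Qiu21} is likewise counted as a
product of two registers.

\begin{definition}
An automaton recognizes $L$ \emph{with gap $\gamma$ and cut-point $\lambda$} if
$f(w)\ge\lambda+\gamma/2$ for $w\in L$ and $f(w)\le\lambda-\gamma/2$ for
$w\notin L$. It recognizes $L$ \emph{with gap $\gamma$} if this holds for some
$\lambda$.
\end{definition}

Thus the cut-point is isolated by $\gamma/2$. Two-sided error $\epsilon$ means
gap $1-2\epsilon$ and cut-point $1/2$.

\begin{lemma}\label{l:rep}
For a PFA or an MM-1QFA with $n$ states, there are density matrices $\rho_x$ and
effects $E_z$ of order $d\le n+2$ such that $f(xz)=\Tr E_z\rho_x$ for all words
$x,z$. For a PFA they are all diagonal. For an MM-1QFA we have
$\rho_x=\proj{\psi_x}$ with unit vectors $\psi_x$.
\end{lemma}

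\begin{proof}
For a PFA take $\rho_x={\rm diag}(\pi M(x))$ and $E_z={\rm diag}(M(z)\eta)$.
For an MM-1QFA, let $\phi_x\in{\cal H}_{\rm non}$ be the unnormalized vector
after $x$, and let $a_x,r_x$ be the probabilities of having accepted and
rejected so far. The probability of accepting while reading $z\$$ from a vector
$\phi\in{\cal H}_{\rm non}$ is a Hermitian form
$\langle\phi|E'_z|\phi\rangle\in[0,\|\phi\|^2]$. Take
$\psi_x=\phi_x\oplus\sqrt{a_x}\oplus\sqrt{r_x}$ and $E_z=E_z'\oplus1\oplus0$.
\end{proof}

\subsection{The language $\LN$}

Let $\Sigma=\{0,1,2\}$, and let $w_{0,1}$ be the word $w$ with every letter $2$
deleted. The language of \cite[Example 2]{Qiu21} is
\[
\LN=\{w:|w_{0,1}|<2N\}\cup\{w: w_{0,1}=x\bar x\text{ for some }x\in\{0,1\}^N\}.
\]
There the two halves are required to add up to $2^N-1$ as binary numbers, which
is the same condition. Our lower bounds use only binary inputs, and in our
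constructions the letter $2$ acts as the identity. So we consider binary words
unless we say otherwise.

For a word $y$ of length $t\le N$, put $z_y=0^{N-t}\bar y1^{N-t}$. For every $x$
of length $t$,
\begin{equation}\label{e:dist}
xz_y\in\LN\iff x=y.
\end{equation}

\section{State Complexity of $\LN$}\label{sec:main}

\subsection{The main theorems}

The function
\[
\Gamma(u)=\tfrac12\left(u+\sqrt{u(4-3u)}\right)
\]
is an increasing bijection of $[0,1]$. We put
\begin{equation}\label{e:p}
p_{\rm P}(\gamma)=\gamma,\qquad
p_{\rm Q}(\gamma)=\Gamma^{-1}(\gamma)
=\tfrac12\left(1+\gamma-\sqrt{(1-\gamma)(1+3\gamma)}\right).
\end{equation}

\begin{theorem}\label{t:pfa}
Fix $0<\gamma<1$. The least number of states of a PFA recognizing $\LN$ with gap
$\gamma$ is
\[
\Theta(N)\quad\text{if }\gamma<\tfrac12,\qquad\qquad
\widetilde\Theta\big(N^{3-1/\gamma}\big)\quad\text{if }\gamma\ge\tfrac12.
\]
The same holds for any prescribed cut-point $\lambda$ with
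$\gamma/2<\lambda<1-\gamma/2$. In particular, for two-sided error $\epsilon$ the
least number is $\widetilde\Theta(N^{(2-6\epsilon)/(1-2\epsilon)})$ if
$0<\epsilon\le1/4$, and $\Theta(N)$ if $1/4<\epsilon<1/2$.
\end{theorem}

\begin{theorem}\label{t:qfa}
Fix $0<\gamma<1$. The least number of states of an MM-1QFA recognizing $\LN$
with gap $\gamma$, the cut-point being free for each $N$, is
\[
\Theta(N)\quad\text{if }\gamma<\tfrac23,\qquad\qquad
\widetilde\Theta\big(N^{2-(1-\gamma)/p_{\rm Q}(\gamma)}\big)
\quad\text{if }\gamma\ge\tfrac23.
\]
\end{theorem}

We prove the two theorems together. Let $p(\cdot)$ stand for $p_{\rm P}$ or
$p_{\rm Q}$ according to the model, and put
\begin{equation}\label{e:beta}
\beta(\gamma)=\max\left\{0,\;1-\frac{1-\gamma}{p(\gamma)}\right\}.
\end{equation}
Both theorems say that the exponent is $1+\beta(\gamma)$. The functions $p$ and
$\beta$ are locally Lipschitz on $(0,1)$. We have $\beta(\gamma)=0$ exactly when
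$\gamma\le\gamma_0$, where $\gamma_0=1/2$ for PFA and $\gamma_0=2/3$ for
MM-1QFA. Since $\Gamma(u)>u$ on $(0,1)$, the quantum exponent is strictly
smaller than the probabilistic one for $1/2<\gamma<1$.

The function $\Gamma$ enters both the lower and the upper bound through the
following lemma.

\begin{lemma}\label{l:eig}
Let $0\le u\le 1$, $\|\psi\|=1$, $\|m\|^2=1-u$ and
$|\langle m|\psi\rangle|\ge1-u$. Then $D=\proj\psi-\proj m$ has at most one
positive eigenvalue. Its largest eigenvalue is at most $\Gamma(u)$, with
equality if $|\langle m|\psi\rangle|=1-u$.
\end{lemma}

\begin{proof}
The rank of $D$ is at most $2$. We have $\Tr D=u$ and
$\Tr D^2=1+(1-u)^2-2|\langle m|\psi\rangle|^2$. So the two possibly nonzero
eigenvalues have sum $u$ and product $-\Delta$, where
$\Delta=1-u-|\langle m|\psi\rangle|^2\in[0,u(1-u)]$. The larger one is
$(u+\sqrt{u^2+4\Delta})/2$, which equals $\Gamma(u)$ when $\Delta=u(1-u)$.
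\end{proof}

\subsection{Lower bounds}

We begin with the cost of comparing lengths by means of states that have only
small eigenvalues. The proof follows Zygmund's argument for the exponential
integrability of conjugate functions \cite[Chapter VII]{Zygmund}, and Fact
\ref{f:stahl} carries that argument over to matrices. For sharp noncommutative
inequalities for the Hilbert transform, see \cite{Long26}. The Hilbert matrix
was applied to the discrepancy of the greater-than function in \cite{SY23}.

\begin{lemma}\label{l:order}
Let $T\ge3$ and $0<\beta\le1$. Let $\sigma_1,\dots,\sigma_T$ be density matrices
of order $d$ with $\sigma_t\le\theta I$, and let $E^{(1)},\dots,E^{(T)}$ be
effects such that
\[
\Tr E^{(s)}\sigma_t-\Tr E^{(t)}\sigma_s\ge\beta\qquad\text{whenever }t<s.
\]
Then $d\ge T^{\beta}/(100\,\theta\ln T)$.
\end{lemma}

\begin{proof}
For $u\in(t-1,t]$ put $G(u)=2E^{(t)}-I$ and $\sigma(u)=\sigma_t$. Then
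$\|G(u)\|\le1$. For ${\rm Im}\,z>0$ define
\[
F(z)=\frac1\pi\int_0^T\frac{G(u)}{u-z}\,du,\qquad
\Phi(z)=\Tr e^{\kappa F(z)},\qquad
\text{where }\kappa=\frac\pi2\Big(1-\frac1{\ln T}\Big).
\]
Since $\|F(z)\|\le T/(\pi\,{\rm Im}\,z)$, the analytic function $\Phi$ is
bounded on ${\rm Im}\,z\ge1$. At $z_0=i(T+1)$ we have $|\Phi(z_0)|\le de^{1/2}$.

Let $k(r)=r/(1+r^2)$. For real $v$ we have $F(v+i)=A(v)+iB(v)$, with the
Hermitian matrices
\[
A(v)=\frac1\pi\int_0^Tk(u-v)G(u)\,du,\qquad
B(v)=\frac1\pi\int_0^T\frac{G(u)}{1+(u-v)^2}\,du.
\]
Here $\|B(v)\|\le1$. Fact \ref{f:stahl}, applied to $\kappa A(v)$ and $B(v)$,
gives
\[
{\rm Re}\,\Phi(v+i)=\int\cos(\kappa s)\,d\mu(s)
\ge\cos\kappa\cdot\Tr e^{\kappa A(v)}\ge\frac{\Tr e^{\kappa A(v)}}{\ln T}>0.
\]
By the Poisson formula for the half-plane ${\rm Im}\,z\ge1$,
\begin{equation}\label{e:poisson}
de^{1/2}\ge{\rm Re}\,\Phi(z_0)
=\frac1\pi\int_{\mathbb R}\frac{T\;{\rm Re}\,\Phi(v+i)}{v^2+T^2}\,dv
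\ge\frac1{2\pi\ln T}\cdot\frac1T\int_0^T\Tr e^{\kappa A(v)}\,dv.
\end{equation}
Using $\sigma(v)\le\theta I$, and then Jensen's inequality for the spectral
distribution of $A(v)$ and for the integral over $v$, we get
\begin{equation}\label{e:jensen}
\frac1T\int_0^T\Tr e^{\kappa A(v)}\,dv
\ge\frac1{\theta T}\int_0^T\Tr\sigma(v)e^{\kappa A(v)}\,dv
\ge\frac{e^{\kappa J}}{\theta},
\end{equation}
where $J=\frac1T\int_0^T\Tr\sigma(v)A(v)\,dv$.

It remains to estimate $J$. As $k$ is odd,
\[
J=\frac1{\pi T}\iint_{0<v<u<T}k(u-v)
\big[\Tr G(u)\sigma(v)-\Tr G(v)\sigma(u)\big]\,du\,dv.
\]
The bracket is $0$ if $u$ and $v$ lie in the same interval $(t-1,t]$, and it is
at least $2\beta$ otherwise. The integral of $k(u-v)$ over the whole triangle is
$\int_0^T\frac12\ln(1+u^2)\,du\ge T\ln T-T$. The pairs in a common interval have
area $T/2$, and $k\le1/2$, so they account for at most $T/4$ of this. Hence
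$J\ge\frac{2\beta}{\pi}(\ln T-\frac54)$, and
$\kappa J\ge\beta\ln T-\frac94$. The lemma now follows from (\ref{e:poisson})
and (\ref{e:jensen}), because $2\pi e^{11/4}<100$.
\end{proof}

\begin{remark}
Take $\theta=1$ and $T=2^\ell$. The lemma says that comparing two $\ell$-bit
numbers with error $\epsilon$ by one message, without shared randomness or
entanglement, takes $(1-2\epsilon)\ell-O(\log\ell)$ bits or qubits. Nayak's
entropy argument \cite{Nayak99} gives the smaller coefficient $1-H_2(\epsilon)$,
where $H_2$ is the binary entropy. That coefficient would not match our upper
bounds.
\end{remark}

Now fix a PFA or an MM-1QFA with $n$ states that recognizes $\LN$ with gap
$\gamma$, and take $\rho_x$ and $E_z$ from Lemma \ref{l:rep}. Let $N$ be large.
In the rest of this subsection,
\[
T=\lfloor N/2\rfloor,\qquad \delta=\frac1{\ln N},\qquad
\theta=\frac{4\log_2(5/\delta)}{T},\qquad p'=p(\gamma-\delta)-3\delta.
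\]
For $1\le t\le T$, let $\bar\rho_t$ be the average of $\rho_x$ over
$x\in\{0,1\}^{T+t}$. The next lemma shows that comparing the two halves forces a
large part of $\bar\rho_t$ onto small eigenvalues.

\begin{lemma}\label{l:light}
The eigenvalues of $\bar\rho_t$ that are at most $\theta$ have sum at least
$p'$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the spectral projector of $\bar\rho_t$ for the eigenvalues greater
than $\theta$. Its rank is at most $1/\theta$. Put $q_x=\Tr(I-\Pi)\rho_x$. The
average $q$ of the numbers $q_x$ is the sum in question. By Markov's inequality,
$q_x\le q+\delta$ for at least a fraction $\delta/2$ of the words $x$.

For a PFA, $\Pi$ is diagonal, and we regard $\Pi\rho_x$ as a vector with the
$\ell_1$-norm. For an MM-1QFA we consider $\Pi\psi_x$ with the Euclidean norm.
In both cases these vectors lie in a unit ball of real dimension at most
$2/\theta$. By Fact \ref{f:pack}, this ball is covered by at most
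$(5/\delta)^{2/\theta}=2^{T/2}$ sets of diameter at most $\delta$. So there is a
set $Y\subseteq\{0,1\}^{T+t}$ with
\[
|Y|\ge\tfrac{\delta}{2}\,2^{T/2}\ge1/\delta\ge2,
\]
on which $q_x\le q+\delta$ and the projected vectors are pairwise within
distance $\delta$.

\emph{PFA.} Take distinct $x,y\in Y$. By (\ref{e:dist}),
\[
\gamma\le\Tr E_{z_y}(\rho_y-\rho_x)\le\tfrac12\|\rho_y-\rho_x\|_1
\le\tfrac12(\delta+q_x+q_y)\le q+\tfrac32\delta.
\]
Hence $q\ge p'$.

\emph{MM-1QFA.} Let $m$ be the average of $\psi_x$ over $x\in Y$, and put
$u=1-\|m\|^2$. For any $x\in Y$ we have
$\|m\|\ge\|\Pi m\|\ge\|\Pi\psi_x\|-\delta$. So $\|m\|^2\ge1-q_x-2\delta$, and
$u\le q+3\delta$. The average of $\langle m|\psi_y\rangle$ over $y\in Y$ is
$1-u$, so some $y\in Y$ has $|\langle m|\psi_y\rangle|\ge1-u$. Let $E=E_{z_y}$.
By Lemma \ref{l:eig}, the convexity of $\phi\mapsto\langle\phi|E|\phi\rangle$,
and (\ref{e:dist}),
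\[
\Gamma(u)\ge\langle\psi_y|E|\psi_y\rangle-\langle m|E|m\rangle
\ge\frac1{|Y|}\sum_{x\in Y}\big(f(yz_y)-f(xz_y)\big)
\ge\gamma\Big(1-\frac1{|Y|}\Big)\ge\gamma-\delta.
\]
Hence $q\ge u-3\delta\ge p_{\rm Q}(\gamma-\delta)-3\delta=p'$.
\end{proof}

\begin{proposition}\label{p:lower}
We have $n=\Omega(N)$. If $\gamma>\gamma_0$, then
\[
n=\Omega\left(\frac{N^{1+\beta(\gamma)}}{\log N\,\log\log N}\right).
\]
\end{proposition}

\begin{proof}
Let $x$ range over $\{0,1\}^N$. By (\ref{e:dist}), the $2^N$ distributions
$\rho_x$ of a PFA, or the $2^N$ vectors $\psi_x$ of an MM-1QFA, are pairwise at
distance at least $\gamma/2$. So Fact \ref{f:pack} gives $n=\Omega(N)$.

Now let $\gamma>\gamma_0$. Obtain $\sigma_t$ from $\bar\rho_t$ by replacing the
eigenvalues greater than $\theta$ by $0$ and normalizing the trace. By Lemma
\ref{l:light}, $\sigma_t\le(\theta/p')I$, and $\bar\rho_t-p'\sigma_t$ is
positive semidefinite with trace $1-p'$. Let $E^{(s)}=E_z$ for $z=0^{2N-T-s}$.
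Then $\Tr E^{(s)}\bar\rho_t$ is an average of $f$ over words of length
$2N+t-s$. These words are all in $\LN$ if $t<s$, and all outside it if $t>s$.
Therefore, for $t<s$,
\[
\gamma\le\Tr E^{(s)}\bar\rho_t-\Tr E^{(t)}\bar\rho_s
\le p'\big(\Tr E^{(s)}\sigma_t-\Tr E^{(t)}\sigma_s\big)+1-p'.
\]
So Lemma \ref{l:order} applies with
$\beta'=1-(1-\gamma)/p'=\beta(\gamma)-O(1/\ln N)$, and it gives
\[
n+2\ge\frac{p'\,T^{\beta'}}{100\,\theta\ln T}.
\]
Finally, $p'=\Omega(1)$, $T^{\beta'}=\Omega(N^{\beta(\gamma)})$ and
$\theta=O((\log\log N)/N)$.
\end{proof}

\subsection{Upper bounds}

The usual fingerprint stores a random seed with $\Theta(N)$ values and a
position with $\Theta(N)$ values. We let one register serve as both: it is a
counter that starts at a random value. For this we need a hash family that is
invariant under shifts, in other words a good quasi-cyclic code. The random
construction below follows the line of \cite{Kasami74,BM06}. We include a proof
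because we need every length.

In this subsection $1/\delta\ge2$ is an integer, $R=8/\delta$, and $V$ is a
vector space over $\mathbb F_2$ with $4/\delta\le|V|<8/\delta$.

\begin{lemma}\label{l:hash}
For every $m\ge1$ there are maps $g^m_1,\dots,g^m_R:\mathbb Z_m\to V$ such that,
for every nonzero $e\in\mathbb F_2^{\mathbb Z_m}$, the sum
$\sum_{i}e_i\,g^m_r(j+i)$ vanishes for at most a fraction $\delta$ of the pairs
$(r,j)$.
\end{lemma}

\begin{proof}
Choose all values $g_r^m(j)$ independently and uniformly. Let $S$ be the cyclic
shift. For $e\ne0$, let $k\ge1$ be the largest number such that
$e,Se,\dots,S^{k-1}e$ are linearly independent. Then $e$ satisfies a linear
recurrence of order $k$, so it is determined by $k$ coefficients and $k$
consecutive entries. Thus at most $4^k$ vectors $e$ have a given value of $k$.

Fix $e$, and let $Z$ be the fraction of pairs at which the sum vanishes. Let
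$Z_j$ count such pairs $(r,j')$ with $j'\in\{j,\dots,j+k-1\}$. Any $k$
consecutive shifts of $e$ are independent, so $Z_j$ is binomial with parameters
$Rk$ and $1/|V|$. The average of $Z_j$ over $j$ is $RkZ$. By convexity,
\[
\mathbb E\,2^{RkZ}\le\mathbb E\,2^{Z_0}=(1+1/|V|)^{Rk}
\le e^{\delta Rk/4}\le2^{\delta Rk/2}.
\]
Hence $\Pr[Z>\delta]\le2^{-\delta Rk/2}=16^{-k}$. The probability that some $e$
fails is at most $\sum_{k\ge1}4^k16^{-k}<1$.
\end{proof}

\paragraph{The fingerprint automaton.}
Let $0\le\beta<1$, and put
\[
H=2N/\delta^2,\qquad K=2N/\delta^3,\qquad \ell=\lceil\log_2K\rceil.
\]
We identify $\mathbb Z_K$ with $\{0,\dots,K-1\}$, and write $j[1],\dots,j[\ell]$
for the binary digits of $j$, the most significant first. Note that $N$ divides
$K$.

We define an automaton $\cal F$ with a random initial state. Its states are
triples $(\xi,j,h)$, where $j\in\mathbb Z_K$, $h\in V$, and $\xi$ is a record
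that never changes. All random choices below are uniform and independent.
\begin{itemize}
\item Choose $j_0\in\mathbb Z_K$ and $r,r'\in\{1,\dots,R\}$. Put
$b=(j_0+2N)\bmod K$. The record contains $r$, $r'$ and $g^K_{r'}(b)$. It does
not contain $j_0$ or $b$.
\item If $\beta>0$, also choose $k\in\{1,\dots,\ell\}$, $r''\in\{1,\dots,R\}$
and $j''\in\mathbb Z_\ell$. Let $W\subseteq\{1,\dots,\ell\}$ be the cyclic
interval of $\lceil\beta\ell\rceil$ positions that begins at $k$. Let
$\chi(j)=\sum_{1\le i<k}j[i]\,g^\ell_{r''}(j''+i)$. The record also contains
$k$, $r''$, $j''$, $\chi(b)$, and the digits $b[i]$ for $i\in W$.
\item The initial state is $(\xi,j_0,h_0)$, where
$h_0=\sum_{i\in\mathbb Z_N}g^N_r(i)$.
\item A letter $\sigma\in\{0,1\}$ acts by the permutation
$(\xi,j,h)\mapsto(\xi,\;j+1,\;h+\sigma g_r^N(j\bmod N))$.
\end{itemize}
The initial pair $(\xi,j_0)$ determines all the random choices. So it is uniform
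on its set of possible values, which we denote by $\Lambda$.

Each state gets a label, computed from $\xi$ and $j$. The label is {\sf exact}
if $g^K_{r'}(j)=g^K_{r'}(b)$. Otherwise, if $\beta>0$, let $i$ be the smallest
element of $W$ with $j[i]\ne b[i]$. If $i$ exists, and either $i<k$ or
$\chi(j)=\chi(b)$, then the label is {\sf short} when $j[i]<b[i]$ and {\sf long}
when $j[i]>b[i]$. In all remaining cases the label is {\sf unknown}. The idea of
comparing numbers through hashes of their prefixes comes from communication
complexity \cite{Nisan93}.

After a word of length $t\neq 2N$, we call the label \emph{correct} if it is
{\sf short} and $t<2N$, or if it is {\sf long} and $t>2N$.

\begin{lemma}\label{l:finger}
The automaton $\cal F$ has $O(N\delta^{-7})$ states if $\beta=0$, and
$O(N^{1+\beta}\ell^2\delta^{-12})$ states in general. After a word $w$ of length
$t\le H$, the following hold.
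\begin{enumerate}
\item If $t=2N$, the label is {\sf exact}. Moreover, $\Pr[h=0]=1$ if $w\in\LN$,
and $\Pr[h=0]\le\delta$ otherwise.
\item If $t\ne2N$, the label is correct with probability at least
$\beta-3\delta$. It is correct or {\sf unknown} with probability at least
$1-3\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\beta=0$ there are $KR^2|V|^2$ states. For $\beta>0$ the record contributes
a further factor
$\ell^2R|V|2^{\lceil\beta\ell\rceil}=O(\ell^2\delta^{-2}K^\beta)$.

(1) Here $j=b$, so the label is {\sf exact}. Write
$w=x_0\cdots x_{N-1}y_0\cdots y_{N-1}$. Then
\[
h=\sum_{i\in\mathbb Z_N}(1+x_i+y_i)\,g_r^N(j_0+i).
\]
The coefficients all vanish in $\mathbb F_2$ exactly when $y=\bar x$. Since
$j_0\bmod N$ is uniform, Lemma \ref{l:hash} gives the claim.

(2) Here $j=(j_0+t)\bmod K$ differs from $b$. Consider three bad events:
\begin{itemize}
\item $j_0\ge K-H$;
\item $g^K_{r'}(j)=g^K_{r'}(b)$;
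\item $\beta>0$ and $\chi(j)=\chi(b)$, although $j$ and $b$ differ somewhere in
their first $k-1$ digits.
\end{itemize}
The first has probability $\delta$. The second has probability at most $\delta$,
by Lemma \ref{l:hash} for the indicator vector of $\{t,2N\}\subseteq\mathbb
Z_K$. The third has probability at most $\delta$, by Lemma \ref{l:hash} with
$m=\ell$, for each fixed $j_0$ and $k$.

Suppose that no bad event occurs. Then $j-b=t-2N$ as integers, and the label is
not {\sf exact}. This settles the case $\beta=0$. For $\beta>0$, let $i^*$ be
the first position at which $j$ and $b$ differ. Suppose that the label is
{\sf short} or {\sf long}, decided at position $i$. If $i<k$, then $W$ contains
$1,\dots,i$. If $i\ge k$, then the first $k-1$ digits agree and $W$ contains
$k,\dots,i$. In both cases $i=i^*$, so the label is correct. Conversely, if
$i^*\in W$, then $i=i^*$, and either $i<k$ or $\chi(j)=\chi(b)$; so the label is
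not {\sf unknown}. Finally, $k$ is independent of $j_0$, so the event $i^*\in W$
has unconditional probability $|W|/\ell\ge\beta$.
\end{proof}

We now combine $\cal F$ with an ordinary counter. A PFA chooses one of the two
at random. An MM-1QFA runs them in superposition, so that $\cal F$ becomes a
quantum fingerprint in the sense of \cite{BCWW01}. Very long words are handled
by rejecting with a small probability at each step, a device of Freivalds (see
\cite{AF98}).

\begin{proposition}\label{p:upper}
In each of the two models, $\LN$ is recognized with gap $\gamma$ by an automaton
with $\widetilde O(N^{1+\beta(\gamma)})$ states, and with $O(N)$ states if
$\gamma<\gamma_0$. For PFA, any cut-point $\lambda$ with
$\gamma/2<\lambda<1-\gamma/2$ can be prescribed.
\end{proposition}

\begin{proof}
Let $\gamma'=\gamma+C\delta$, where the constant $C$ is fixed below and $\delta$
is small enough that $\gamma'<1$. Put $p=p(\gamma')$ and $\beta=\beta(\gamma')$.
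By (\ref{e:beta}), $1-p+p\beta\ge\gamma'$.

Let $\cal C$ be a counter modulo $K$ that starts at $0$. Its states below, equal
to and above $2N$ are labelled {\sf short}, {\sf exact} and {\sf long}. Let
$\cal D$ be the disjoint union of $\cal F$ and $\cal C$, started in $\cal F$
with probability $p$. By Lemma \ref{l:finger}, after a word of length $t\le H$
with $t\ne2N$, the label of $\cal D$ satisfies
\begin{equation}\label{e:labels}
\Pr[\text{correct}]\ge\gamma'-3\delta,\qquad
\Pr[\text{correct}]+\Pr[{\sf unknown}]\ge1-3\delta.
\end{equation}

In each model we shall build an automaton, at most three times as large as
$\cal D$, with accepting probability
\[
f(w)=(1-\tau)^{|w|}f_0(w),\qquad \tau=\frac{\delta}{2N}.
\]
For some $c\in[0,1]$, and with $a=c(1-\gamma')$, the function $f_0$ will have
two properties.
\begin{itemize}
\item[(A)] For every $w$,
\[
\Pr[{\sf short}]+c\Pr[{\sf unknown}]\le f_0(w)
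\le1-\Pr[{\sf long}]-(1-c)\Pr[{\sf unknown}].
\]
\item[(B)] If $|w|=2N$, then $f_0(w)=a+\gamma'$ for $w\in\LN$, and
$f_0(w)\le a+3\delta$ otherwise.
\end{itemize}
Let us first see what they imply. For $|w|<2N$, (A) and (\ref{e:labels}) give
\[
f_0(w)\ge(1-c)(\gamma'-3\delta)+c(1-3\delta)=a+\gamma'-3\delta.
\]
For $2N<|w|\le H$ they give
\[
f_0(w)\le1-c(\gamma'-3\delta)-(1-c)(1-3\delta)=a+3\delta.
\]
The factor $(1-\tau)^{|w|}$ is at least $1-\delta$ for $|w|\le2N$, and at most
$e^{-1/\delta}\le\delta$ for $|w|>H$. Together with (B), this gives
\begin{equation}\label{e:final}
f(w)\ge a+\gamma'-4\delta\quad(w\in\LN),\qquad
f(w)\le a+3\delta\quad(w\notin\LN).
\end{equation}

\emph{PFA.} Here $p=\gamma'$. Put $c=(\lambda-\gamma/2)/(1-\gamma)\in(0,1)$ and
$C=4/\min\{c,1-c\}$. The PFA runs $\cal D$, and it stores a coin that is tossed
at the start and shows heads with probability $c$. At each binary letter it
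moves to an absorbing rejecting state with probability $\tau$. The states
labelled {\sf short} accept, and those labelled {\sf long} reject. A state of
$\cal F$ labelled {\sf exact} accepts if and only if $h=0$. The states labelled
{\sf unknown}, and the state $2N$ of $\cal C$, accept if and only if the coin
shows heads.

Property (A) is immediate. For $|w|=2N$ we have $f_0(w)=a+\gamma'\Pr[h=0]$, with
the probability taken in $\cal F$, and this gives (B). Since
$a=\lambda-\gamma/2-cC\delta$, the two bounds in (\ref{e:final}) satisfy
\[
a+3\delta\le\lambda-\tfrac\gamma2,\qquad
a+\gamma'-4\delta=\lambda+\tfrac\gamma2+(1-c)C\delta-4\delta
\ge\lambda+\tfrac\gamma2.
\]

\emph{MM-1QFA.} Here $\Gamma(p)=\gamma'$, and we put $C=7$. Each of the three
subspaces has a basis indexed by the states of $\cal D$. The amplitudes of the
initial vector are the square roots of the initial probabilities of $\cal D$.
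Let $P_\sigma$ be the permutation matrix of $\sigma\in\{0,1\}$. For
$\phi\in{\cal H}_{\rm non}$ define
\[
U(\sigma)\phi=\sqrt{1-\tau}\,P_\sigma\phi\oplus0\oplus\sqrt\tau\,\phi,\qquad
U(\$)\phi=0\oplus\sqrt E\,\phi\oplus\sqrt{I-E}\,\phi,
\]
where the effect $E$ is chosen below. These isometries extend to unitaries. Then
$f_0(w)=\langle\Psi_w|E|\Psi_w\rangle$, where the amplitudes of $\Psi_w$ are the
square roots of the probabilities of $\cal D$ after $w$.

Let $\varphi_0$ be the basis vector of the state $2N$ of $\cal C$, and put
\[
\varphi_1=\frac1{\sqrt{|\Lambda|}}\sum_{(\xi,j_0)\in\Lambda}
\ket{\xi,\,j_0+2N,\,0},\qquad
\psi=\sqrt{1-p}\,\varphi_0+\sqrt p\,\varphi_1.
\]
By Lemma \ref{l:eig} with $m=\sqrt{1-p}\,\varphi_0$, the matrix
$\proj\psi-(1-p)\proj{\varphi_0}$ has a unit eigenvector
$v\in{\rm span}\{\varphi_0,\varphi_1\}$ with eigenvalue $\gamma'$. Put
$a=(1-p)|\langle v|\varphi_0\rangle|^2$. Then
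$a+\gamma'=|\langle v|\psi\rangle|^2\le1$, so $c=a/(1-\gamma')$ lies in $[0,1]$.
Define
\[
E=\Pi_{\sf short}+c\,\Pi_{\sf unknown}+\proj v,
\]
where $\Pi_{\sf x}$ projects onto the states labelled $\sf x$. The vector $v$ is
supported on states labelled {\sf exact}. Hence $E$ is an effect, and (A) holds.

If $|w|=2N$, then $\Psi_w$ is also supported on states labelled {\sf exact}. We
have $\langle\varphi_0|\Psi_w\rangle=\sqrt{1-p}$ and
$\langle\varphi_1|\Psi_w\rangle=\sqrt p\,\Pr[h=0]$, with the probability taken
in $\cal F$. For $w\in\LN$ this means $\Psi_w=\psi$, so $f_0(w)=a+\gamma'$.
Otherwise
\[
f_0(w)=|\langle v|\Psi_w\rangle|^2\le(\sqrt a+\delta)^2\le a+3\delta.
\]
So (B) holds, and by (\ref{e:final}) the gap is at least
$\gamma'-7\delta=\gamma$.

\emph{Size.} If $\gamma<\gamma_0$, choose a constant $\delta$ with
$\gamma'\le\gamma_0$. Then $\beta=0$, and there are $O(N)$ states by Lemma
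\ref{l:finger}. Otherwise choose $1/\delta=\lceil\ln N\rceil$. Then
$\beta=\beta(\gamma)+O(1/\ln N)$, and there are
$\widetilde O(N^{1+\beta(\gamma)})$ states.
\end{proof}

Theorems \ref{t:pfa} and \ref{t:qfa} follow from Propositions \ref{p:lower} and
\ref{p:upper}.

\section{Consequences for QDES}\label{sec:qdes}

\subsection{Comparison with 1QFAC}

The optimal size of a 1QFAC can be read off from the following result of Xiao
and Qiu.

\begin{fact}[{\cite[Theorems 1 and 3]{XQ21}}]\label{f:xq}
Let a 1QFAC with $k$ classical states and $n$ quantum basis states recognize $L$
with a fixed gap. Then the minimal deterministic automaton of $L$ has at most
$k2^{O(n)}$ states. If $L$ is finite, then $k\ge\max_{w\in L}|w|+2$.
\end{fact}

Apply this to the finite language $\LN\cap\{0,1\}^*$. We get $k\ge2N+2$, and
also $k2^{O(n)}\ge2^N$ by (\ref{e:dist}). So either $k\ge2^{N/2}$ or
$n=\Omega(N)$, and in both cases $kn=\Omega(N^2)$. By the construction in
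\cite{Qiu21}, the optimal total dimension is therefore $\Theta(N^2)$ for every
fixed gap $0<\gamma<1$. The exponents in Theorems \ref{t:pfa} and \ref{t:qfa}
are always less than $2$.

The 1QFAC of \cite{Qiu21} has one-sided error: it accepts members with
certainty. Under this stronger requirement, PFA and 1QFAC have the same size up
to a constant factor.

\begin{proposition}\label{p:one}
Fix $0<\gamma<1$. The least number of states of a PFA with $f(w)=1$ for
$w\in\LN$ and $f(w)\le1-\gamma$ for $w\notin\LN$ is $\Theta(N^2)$.
\end{proposition}

\begin{proof}
For the upper bound take $\delta\le1-\gamma$. The PFA counts the length up to
$2N+1$, stores a random pair $(r,j_0)\in\{1,\dots,R\}\times\mathbb Z_N$, and
updates $h$ as in $\cal F$. It accepts if the length is less than $2N$, or if
the length is $2N$ and $h=0$.

For the lower bound, define the depth of a state as the least length of a word
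that leads from it to a rejecting state with positive probability (possibly
infinite). For $t\le N$, let $S_t$ be the set of states of depth $2N-t$. These
sets are disjoint. After a word of length $t$, every state of positive
probability has depth at least $2N-t$. Among those states, only the ones in
$S_t$ can lead to rejection after $2N-t$ more letters. So by (\ref{e:dist}), the
restrictions to $S_t$ of the $2^t$ distributions $\pi M(x)$ with $|x|=t$ are
pairwise at $\ell_1$-distance at least $\gamma$. Fact \ref{f:pack} gives
$|S_t|\ge t/\log_2(1+2/\gamma)$, and we sum over $t$.
\end{proof}

\subsection{An example of a supervisor smaller than its specification}

The bounds above concern automata that recognize $\LN$, such as a model of a
plant or of a specification. The supervisors in \cite{Qiu21} are built from such
a model of the specification. The following example shows that this can cost a
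polynomial factor.

\begin{example}
Let the plant accept every word over $\{0,1,2\}$ with probability $1$, and let
$2$ be the only uncontrollable event. Let the supervisor enable $2$ with degree
$1$, and enable $\sigma\in\{0,1\}$ after $s$ with degree $f(s\sigma)$, for some
automaton with accepting probability $f$. By the definition of the controlled
system in \cite{Qiu21}, the value of a word is the minimum of $f$ over its
prefixes that end in a binary letter, and it is $1$ if there is no such prefix.

Take the PFA $\cal F$ with $\beta=0$ and constant $\delta$; it has $O(N)$
states. Let a state reject if it is labelled {\sf exact} and $h\ne0$, or if
$g^K_{r'}(j-1)=g^K_{r'}(b)$. By Lemmas \ref{l:hash} and \ref{l:finger}, we have
$f\ge1-2\delta$ on the nonempty binary words of $\LN$. Also $f\le\delta$ on the
non-members of length $2N$, and $f=0$ on all binary words of length $2N+1$. So
the controlled system has value at least $1-2\delta$ on $\LN$, and at most
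$\delta$ elsewhere.

Thus a supervisor with $O(N)$ states achieves $\LN$ with any fixed gap
$\gamma<1$. For $\gamma>2/3$, every PFA, MM-1QFA or 1QFAC that recognizes $\LN$
with that gap has size $N^{1+\Omega(1)}$. \hfill$\blacksquare$
\end{example}

\section{Concluding Remarks}\label{sec:end}

We have obtained the following results on $\LN$, for every fixed gap
$0<\gamma<1$. (1) The optimal exponent for PFA is $\max\{1,3-1/\gamma\}$, which
answers the question of \cite{Qiu21} up to polylogarithmic factors. (2) With a
free cut-point, the optimal exponent for MM-1QFA is
$\max\{1,2-(1-\gamma)/p_{\rm Q}(\gamma)\}$. (3) Measured by total dimension,
1QFAC are polynomially larger than PFA with two-sided error, and they are of the
same order as PFA when members must be accepted with certainty. The advantage of
MM-1QFA over PFA holds at equal gaps only, since a PFA that is allowed a gap
below $1/2$ has linear size.

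Three questions remain open. We have not determined the polylogarithmic factors,
and in particular whether the size is linear at the critical gaps $1/2$ and
$2/3$. For MM-1QFA with a prescribed cut-point such as $1/2$, our lower bound
applies, but we have not matched it. Finally, we have not determined the
exponent for general one-way quantum automata with mixed states. Lemma
\ref{l:order} holds for them, but the quantum part of Lemma \ref{l:light} uses
pure states.

\end{document}
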